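# The Optimal Off-Grid Leakage of Steering Matrices for Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how sparsely an off-grid propagation path can be represented when the steering matrix is a design variable. With the DFT, the $k$ largest coefficients can miss a fraction of order $1/k$ of the path power. We show that, on large arrays, the best square steering matrix of bounded condition number misses a fraction $\exp(-(\pi+o(1))\sqrt k)$. This value is attained by matrices arbitrarily close to unitary. Exactly unitary matrices attain it up to the constant in the exponent. We also determine the dependence on the array size. For the joint angle-delay domain, Kronecker products are optimal up to a constant factor in the sparsity. Finally, we find the order of the sparsity that can be reached with a small number of additional columns.

## I. Introduction

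Compressed sensing reduces the training overhead of massive MIMO because a wireless channel consists of few paths. In the usual DFT representation, however, a path occupies one coefficient only if its angle and delay lie on the grid. Otherwise its power leaks into all the others [2].

Wunder *et al.* [1] account for this effect in their hierarchical channel estimator by enlarging the sparsity levels. By [1, Lemma 1], keeping $k$ DFT coefficients of a path loses a fraction $O(1/k)$ of its power. A target loss $\varepsilon$ thus multiplies the sparsity levels in angle and in delay by about $1/\varepsilon$ each, and these factors enter the required numbers of antennas and pilots. We ask how much of this cost belongs to the DFT, and how much every steering matrix must pay.

The closest earlier work optimizes the basis numerically. Tauböck *et al.* [3] do so to reduce Doppler leakage, and Taner and Studer [4] learn unitary beamspace transforms with an $\ell_4$ objective. Slepian-type bases give accurate representations within one prescribed band [5]. The nonuniform FFT achieves exponential accuracy on an oversampled grid [6]. To our knowledge, the optimal rate has not been identified, and no matching lower bound over all bases is known.

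**Contributions.** Let $\Lambda=\ln(1/\varepsilon)$. For large arrays we prove the following.

- A square, well-conditioned steering matrix needs $(1+o(1))\Lambda^2/\pi^2$ coefficients per path, and this number suffices.
- An exactly unitary matrix achieves $O(\Lambda^2)$ and preserves hierarchical sparsity.
- The optimum for the angle-delay domain is of order $\Lambda^4$, even among non-separable transforms.
- With $M$ antennas and $R$ additional columns, the optimum is of order $\Lambda\min\{\Lambda,\ln(M/(R+1))\}$, provided $R+1\le M/\Lambda^3$.

The constructions adapt known tools: local trigonometric bases [7], minimum-phase filters [8], multiwavelet compression of singular kernels [9], [10], and multipole interpolation [11]. The lower bounds start from the two-constants argument used for the Logvinenko–Sereda theorem [12].

**Basic notations.** We write $[M]=\{0,\dots,M-1\}$, $e(t)=e^{2\pi it}$, $\mathbb T=\mathbb R/\mathbb Z$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The measure or cardinality of a set is $|\cdot|$. The distance from $x$ to the $k$-sparse vectors is $\sigma_k(x)$. Constants $c,C>0$ may change from line to line, and $0<\varepsilon\le 1/e$ throughout.

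**Organization of the paper:** Sections II and III give the model and the problem. Section IV solves the problem for one array. Section V treats joint and overcomplete designs. The theorems are proved in the appendices.

## II. Wideband Signal Model

Consider a uniform linear array with $M$ antennas and an OFDM system with $N$ subcarriers. Put
$$a_M(\theta)=M^{-1/2}\big(e(n\theta)\big)_{n\in[M]},\qquad\theta\in\mathbb T.$$
Up to normalization and sign conventions, the channel of [1] in one slot is
$$H=\sum_{p\in[L]}\rho_p\,a_N(\tau_p)\,a_M(\theta_p)^T. \tag{1}$$
Angles and normalized delays range over $\mathbb T$. For the delays this is the case $D=N$ used in [1, App. B].

An invertible steering matrix $A$ represents a path by the coefficients $Ba_M(\theta)$, where $B=A^{-1}$. We call the rows of $B$ *beams*. For the unitary DFT $F$ and $t=M\theta$, the coefficients with $m\ne t$ are
$$(Fa_M(\theta))_m=(1-e(t))\,g(t-m),\qquad g(z)=\frac1{M(1-e(z/M))}. \tag{2}$$
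For half-integer $t$ they decay like the reciprocal of the circular distance from $m$ to $t$. Hence $\sigma_k^2$ is of exact order $1/k$ for $k\le M/2$. (Proposition 1 of [1] displays the order $1/k$ for the unsquared error. The lemma on which it rests gives $1/\sqrt k$.)

## III. Problem Statement

Call a matrix $B$ *$\kappa$-stable* if $\kappa^{-1}\|x\|\le\|Bx\|\le\|x\|$ for all $x$. Stability makes coefficient errors and channel errors comparable. It excludes strong tapers, which suppress sidelobes by almost switching off the outer antennas.

**Problem 1.** Find the least $k=k_\kappa(M,\varepsilon)$ for which some $\kappa$-stable $B\in\mathbb C^{M\times M}$ satisfies
$$\sigma_k(Ba_M(\theta))^2\le\varepsilon\quad\text{for all }\theta\in\mathbb T. \tag{3}$$

The answer depends on
$$\Lambda=\ln(1/\varepsilon),\qquad\mu=\min\{\Lambda,\ln(M/\Lambda)\}.$$

## IV. Steering Matrix Design Exploiting the Array Edges

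### A. The Optimal Leakage

**Theorem 1.** *Fix $\kappa>1$. As $\mu\to\infty$, uniformly in $M$ and $\varepsilon$,*
$$k_\kappa(M,\varepsilon)=(1+o(1))\,\frac{\mu(2\Lambda-\mu)}{\pi^2}.$$
*The lower bound also holds for $\kappa=1$, for matrices with any number of rows, and when (3) is required only on average over $\theta$.*

*Proof.* Appendix A gives the lower bound and Appendix B the construction. ∎

For $M\ge\Lambda/\varepsilon$ the theorem says that the optimal leaked power is
$$\varepsilon=\exp\big(-(\pi+o(1))\sqrt k\big).$$

The formula has the following interpretation. The antennas at distance about $b$ from an edge carry a fraction $b/M$ of the power. Beams located there must therefore attenuate unwanted directions by $e^{-\Lambda_b}$, where $\Lambda_b=\Lambda-\ln(M/b)$. Since the array ends $b$ antennas away, this forces an angular width of $\Lambda_b/(\pi^2b)$. Stability requires $2b$ beams within distance $b$ of the two edges. Adding the widths over the $\mu$ relevant logarithmic scales gives the result.

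### B. Unitary Matrices and Hierarchical Sparsity

Exact orthogonality costs at most a constant factor.

**Theorem 2.** *For all $M$ and $\varepsilon$, an explicit unitary $U_M$ satisfies (3) with $k\le C\Lambda(1+\mu_+)$. The retained index sets of two angles are disjoint whenever their circular distance exceeds $C_0/(\varepsilon M)$. Both constants are absolute.*

*Proof.* The construction is given in Appendix C. ∎

**Proposition 1.** *Suppose that distinct angles in (1) are more than $C_0/(\varepsilon M)$ apart, and that each angle carries at most $K$ delays. For some $k\le C\Lambda^2$, the matrix $U_NHU_M^T$ is within $\sqrt{2\varepsilon}\sum_p|\rho_p|$ of a matrix with at most $Lk$ nonzero columns, each with at most $Kk$ nonzero entries.*

*Proof.* Truncate both factors of each path as in Theorem 2. The retained power is at least $(1-\varepsilon)^2|\rho_p|^2$, so the error is at most $\sqrt{2\varepsilon}|\rho_p|$. Distinct angles use disjoint columns. ∎

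The DFT analysis of [1] assumes a separation of the same order, with $k$ of order $1/\varepsilon$.

## V. Leakage Under Joint and Overcomplete Designs

### A. Joint Angle-Delay Transforms

A transform of the whole channel need not be a Kronecker product. This freedom gains at most a constant factor.

**Theorem 3.** *Fix $\kappa\ge1$. Let $\varepsilon$ be sufficiently small and $M,N\ge1/\varepsilon$. If a $\kappa$-stable matrix $B$ with $MN$ columns satisfies*
$$\int_{\mathbb T^2}\sigma_k\big(B(a_M(\theta)\otimes a_N(\tau))\big)^2\,d\theta\,d\tau\le\varepsilon,$$
*then $k\ge c\Lambda^4$. A Kronecker product of unitary matrices has leakage at most $\varepsilon$ at every $(\theta,\tau)$ with $k\le C\Lambda^4$.*

*Proof.* For the upper bound, apply Theorem 2 with $\varepsilon/2$ to each factor. The lower bound is proved in Appendix D. ∎

### B. Sparsity/Redundancy Tradeoff

By Theorem 1, additional beams do not help if the coefficients are computed linearly. Additional columns of $A$ do help, because the coefficients can then be chosen nonlinearly. This setting includes the denser grids that [1] leaves for future work.

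Let $k_\kappa(M,R,\varepsilon)$ be the least $k$ for which some $A\in\mathbb C^{M\times(M+R)}$, with singular values in $[1,\kappa]$, satisfies
$$\min_{x\ k\text{-sparse}}\|a_M(\theta)-Ax\|^2\le\varepsilon\quad\text{for all }\theta.$$
Put $\mu_R=\min\{\Lambda,\ln(M/(R+1))\}$.

**Theorem 4.** *Fix $\kappa>1$. Then $k_\kappa(M,R,\varepsilon)\le C\Lambda(1+(\mu_R)_+)$. If $\varepsilon$ is sufficiently small and $\mu_R\ge3\ln\Lambda$, then $k_\kappa(M,R,\varepsilon)\ge c\Lambda\mu_R$.*

*Proof.* Both bounds are proved in Appendix E. ∎

For comparison, the Kaiser–Bessel error bound on a grid of $M+R$ points [6] requires $k$ of order $\Lambda\sqrt{M/R}$ for small fixed $R/M$.

## VI. Conclusion

Polynomial leakage can be avoided without enlarging the steering matrix, but the edges of the array impose the limit $\exp(-(\pi+o(1))\sqrt k)$. We have not determined the constant for exactly unitary matrices, or the lower bound in Theorem 4 for $\mu_R<3\ln\Lambda$.

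Our results concern sparsity levels. When all antennas are observed, as in the simulations of [1], the unitary angular factor is an exact isometry. Subsampling the new matrices needs a separate analysis, since some of their beams are concentrated at the edges.

## Appendix A: Proof of Theorem 1, Lower Bound

We begin with two lemmas. Let the columns of a $\kappa$-stable matrix $B$ be indexed by $[M_1]\times\dots\times[M_d]$, and put $V=M_1\cdots M_d$. Row $j$ defines the polynomial $p_j(z)=\sum_nB_{jn}z^n$, whose $L^2$ norm on the torus is at most one. For $r\in(0,1)^d$, let $P_r$ be the product Poisson kernel on $\mathbb T^d$, with integral one.

**Lemma 1.** *Let $\mathcal J$ be a set of rows, with measurable sets $E_j\subset\mathbb T^d$ such that*
$$\sum_{j\in\mathcal J}\int_{E_j^c}|p_j|^2\le\varepsilon V.$$
*Suppose that $h_j:=\sup(P_r*1_{E_j})\le1-\gamma$ for all $j\in\mathcal J$, where $\gamma>0$. Then, for every $b\ge\varepsilon V$,*
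$$\sum_{j\in\mathcal J}\sum_n|B_{jn}|^2r^{2n}\le2\Big(\frac{\varepsilon V}b\Big)^\gamma\Big(b+\sum_{j\in\mathcal J}h_j\Big).$$

*Proof.* Put $\delta_j=\int_{E_j^c}|p_j|^2\le1$. For $Y\ge1$, let $W$ equal $1$ on $E_j$ and $Y$ elsewhere. Subharmonicity in each variable and Jensen's inequality give
$$\ln|p_j(re(\theta))|^2\le(P_r*\ln|p_j|^2)(\theta)\le\ln\big(P_r*(W|p_j|^2)\big)(\theta)-(1-h_j)\ln Y.$$
Exponentiating and integrating, we obtain
$$\sum_n|B_{jn}|^2r^{2n}\le Y^{-(1-h_j)}(1+Y\delta_j).$$
Take $Y=1/\delta_j$, or $Y\to\infty$ if $\delta_j=0$. The bound becomes $2\delta_j^{1-h_j}$.

Now write $\delta_j=(\varepsilon V/b)u_j$, so that $\sum_ju_j\le b$. The weighted AM–GM inequality gives $u_j^{1-h_j}\le u_j+h_j$. Summing over $j$ proves the claim. ∎

**Lemma 2.** *For any sets $\mathcal J$ of rows and $\Gamma$ of columns, the number of rows outside $\mathcal J$ is at least $|\Gamma|-\kappa^2\|B_{\mathcal J,\Gamma}\|^2$.*

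*Proof.* If there are $h$ such rows, they annihilate a subspace of $\mathbb C^\Gamma$ of dimension at least $|\Gamma|-h$. Sum $\|B_{\mathcal J,\Gamma}x\|^2\ge\kappa^{-2}$ over an orthonormal basis of this subspace. ∎

Now let $d=1$, and suppose that (3) holds on average. We may assume $k\le\Lambda^2$. Let $E_j$ be the set of angles at which coefficient $j$ is among the $k$ largest, with ties broken by index. Then
$$\sum_j|E_j|\le k,\qquad\sum_j\int_{E_j^c}|p_j|^2\le\varepsilon V. \tag{4}$$

Fix $\eta\in(0,1/2)$, and choose $s>0$ so small that
$$\alpha:=\frac2\pi\arctan\frac{2s}\pi-\frac{4s(1-\eta)}{\pi^2}>0.$$
For each integer $b$ with $Me^{-(1-\eta)\mu}\le b\le M/2$, put
$$\Lambda_b=\ln\frac b{\varepsilon M},\qquad w_b=\frac{(1-\eta)\Lambda_b}{\pi^2b},\qquad y=sw_b,\qquad r=\frac{1-y}{1+y}.$$
Since $Me^{-\mu}=\max\{\varepsilon M,\Lambda\}$, we have $\eta\Lambda\le\Lambda_b\le\Lambda$ and $w_b\le e^{-\eta\mu}$. The estimates below are therefore uniform in $b$.

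Let $\mathcal J=\{j:|E_j|\le w_b\}$. Among sets of a given measure, a centered arc has the largest Poisson measure. Hence Lemma 1 applies with
$$\gamma=1-\int_{-w_b/2}^{w_b/2}P_r=\frac2\pi\arctan\frac y{\tan(\pi w_b/2)}=\frac2\pi\arctan\frac{2s}\pi+o(1).$$
Since $\|P_r\|_\infty=1/y$, we have $\sum_jh_j\le k/y=O(\Lambda b)$. Moreover,
$$\ln r^{-2b}=(1+o(1))\,4s(1-\eta)\Lambda_b/\pi^2.$$
Lemma 1 now gives
$$\|B_{\mathcal J,[b]}\|^2\le2r^{-2b}e^{-\gamma\Lambda_b}(b+k/y)=O\big(\Lambda e^{-\alpha\eta\Lambda/2}b\big)=o(b).$$
Reversing the order of the columns and reflecting the sets $E_j$ gives the same bound for the last $b$ columns. By Lemma 2, for large $\mu$ at least $2(1-\eta)b$ rows satisfy $|E_j|>w_b$.

Let $w^*(x)$ be the $\lceil x\rceil$-th largest of the numbers $|E_j|$. Then $w^*(x)>w_b$ for $0<x\le2(1-\eta)b$. Consequently,
$$k\ge\int w^*\ge2(1-\eta)\sum_bw_b\ge\frac{2(1-\eta)^2}{\pi^2}\int_0^{(1-\eta)\mu}(\Lambda-u)\,du-O(\Lambda).$$
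Divide by $\mu(2\Lambda-\mu)\ge\mu\Lambda$, let $\mu\to\infty$, and then let $\eta\to0$. ∎

## Appendix B: Proof of Theorem 1, Upper Bound

We perturb a local Fourier basis by a filter of nearly minimal delay. Here $\hat f(\xi)=\int f(t)e^{i\xi t}\,dt$.

**Lemma 3.** *For every $\eta>0$ there are $\lambda>0$, $A_0\ge1$ and a finite real measure on $[0,A_0]$ whose Fourier transform $G$ satisfies*
$$G(0)=1,\qquad G'(0)=i,\qquad|G|\le1\text{ on }\mathbb R,\qquad|G(\xi)|\le e^{-\lambda}\text{ for }|\xi|\ge(2/\pi+\eta)\lambda.$$

*Proof.* On the upper half-plane put
$$G_0(z)=\exp\Big(\frac i\pi\operatorname{Log}\frac{1+z}{1-z}\Big).$$
The function $G_0-e^{-1}$ is bounded and $O(1/|z|)$, so it belongs to $H^2$. Also $G_0(-\bar z)=\overline{G_0(z)}$. By the Paley–Wiener theorem, $G_0-e^{-1}$ is the transform of a real function in $L^2(0,\infty)$. For $y>0$, the function $G_y(\xi)=G_0(\xi+iy)/G_0(iy)$ is therefore the transform of a real measure on $[0,\infty)$ with an exponential moment.

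Direct computation gives $G_y'(0)=2i/(\pi(1+y^2))$ and
$$\ln|G_0(\xi+iy)|=-1+\frac1\pi\Big(\arctan\frac{1+\xi}y+\arctan\frac{1-\xi}y\Big).$$
The last expression decreases strictly in $|\xi|$ and has a negative second derivative at $0$. As $y\to0$, we have $G_y'(0)\to2i/\pi$ and $\sup_{|\xi|\ge1+\sqrt y}|G_y(\xi)|\to e^{-1}$.

Fix a small $y$, truncate the measure far out, and normalize its mass to one. This changes $G_y$ and its first two derivatives arbitrarily little, uniformly on $\mathbb R$. The squared modulus remains even, concave near $0$, and below one elsewhere. It is thus at most one everywhere. Finally, rescale $\xi$ so that the derivative at $0$ equals $i$. ∎

Fix $\eta\in(0,1/10)$ and such a $G$. In the rest of this appendix $\mu$ is large, and constants may depend on $\eta$, except those in $O(\eta)$.

**Step 1: a unitary matrix.** Define
$$b_0=0,\qquad b_1=\lceil\max\{\Lambda,\varepsilon M/16\}\rceil,\qquad b_{l+1}=\lceil(1+\eta)b_l\rceil\quad(l\ge1).$$
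Stop at the first $J$ with $b_J\ge M/(8A_0)$. Then $b_J\le M/4$ and $J=O(\mu)$. Put $N_l=b_{l+1}-b_l$ and $s_l=\eta b_l/8$. We have $s_l+s_{l+1}<N_l$ for $l<J$, and $\eta b_l\le N_l\le2\eta b_l$ for $1\le l<J$.

Choose a smooth $\psi\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\psi(t)^2+\psi(-t)^2=1$. For $l<J$ define
$$\chi_l(t)=\psi\Big(\frac{t-b_l}{s_l}\Big)\psi\Big(\frac{b_{l+1}-t}{s_{l+1}}\Big),$$
where the first factor means $1_{t>0}$ if $l=0$. The central window is
$$\chi_J(t)=\psi\Big(\frac{t-b_J}{s_J}\Big)\psi\Big(\frac{M-b_J-t}{s_J}\Big).$$

For $x\in\mathbb C^M$ and half-integers $0<\nu<M$, write $x^+(\nu)=x_{\nu-1/2}$ and $x^-(\nu)=x^+(M-\nu)$. For $l<J$, $m\in[2N_l]$ and $\theta_{lm}=(m+\frac12)/(2N_l)$, set
$$(Ux)_{lm}=\frac1{\sqrt{2N_l}}\sum_\nu\chi_l(\nu)\Big[x^+(\nu)e(-\theta_{lm}(\nu-b_l))+x^-(\nu)e(\theta_{lm}(\nu-b_l))\Big].$$
With $M'=M-2b_J$, $m\in[M']$ and $\theta_{Jm}=m/M'$, set
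$$(Ux)_{Jm}=\frac1{\sqrt{M'}}\sum_\nu\chi_J(\nu)x^+(\nu)e(-\theta_{Jm}\nu).$$
There are exactly $M$ rows.

To verify unitarity, put $Q_0=0$ and, summing over half-integers $t$,
$$Q_l=2\operatorname{Re}\sum_t\psi(t/s_l)\psi(-t/s_l)\,x^+(b_l+t)\overline{x^-(b_l-t)}\qquad(l\ge1).$$
For $l<J$ and an integer $q$, the average of $e(q\theta_{lm})$ over $m$ is $(-1)^{q/(2N_l)}$ if $2N_l$ divides $q$, and zero otherwise. In the energy of block $l$, the only surviving cross terms therefore pair $x^+(\nu)$ with $x^-(\nu')$, where $\nu+\nu'\in\{2b_l,2b_{l+1}\}$. This energy equals
$$\sum_\nu\chi_l(\nu)^2\big(|x^+(\nu)|^2+|x^-(\nu)|^2\big)+Q_l-Q_{l+1}.$$
In block $J$ the cross terms have $|\nu-\nu'|=M'$, and the energy is $\sum_\nu\chi_J(\nu)^2|x^+(\nu)|^2+Q_J$. The terms $Q_l$ cancel, and the squared windows sum to one at each antenna. Thus $U$ is unitary.

**Step 2: filtering the windows.** For $1\le l\le J$ put
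$$\Lambda_l=\ln\frac{b_l}{\varepsilon M},\qquad n_l=\Big\lceil\frac{\Lambda_l/2+\eta\Lambda}\lambda\Big\rceil.$$
Since $\Lambda_l\ge-\ln16$, we have $n_l\ge c\Lambda$. Let $d_l=b_l-s_l$ for $l<J$ and $d_J=(b_J-s_J)/A_0$. Define real windows $\phi_l$ by
$$\hat\phi_l(\xi)=\hat\chi_l(\xi)\,e^{-i\xi d_l}\,G(\xi d_l/n_l)^{n_l}.$$
This shifts $\chi_l$ left by $d_l$ and convolves it with a measure on $[0,A_0d_l]$. So $\phi_l$ is supported in $[0,M]$, and in $[0,(A_0+1)b_l]$ if $l<J$. Let $B$ be obtained from $U$ by replacing $\chi_l$ with $\phi_l$ for $l\ge1$.

Smoothness and scaling give
$$|\hat\chi_l(\xi)|\le Cb_l(1+b_l|\xi|)^{-4}. \tag{5}$$
Since $|G|\le1$ and $|G(\xi)-e^{i\xi}|\le C\xi^2$, we also have
$$|G(\xi d_l/n_l)^{n_l}-e^{i\xi d_l}|\le C\xi^2d_l^2/n_l.$$
Fourier inversion yields $\|\phi_l-\chi_l\|_\infty\le C/\Lambda$.

The support of $\phi_l-\chi_l$ is covered by $O(1)$ runs of $2N_l$ consecutive half-integers, or $M'$ if $l=J$. On each run the normalized exponentials form a unitary matrix. Each block of $B-U$ thus has operator norm at most $C/\Lambda$, and
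$$\|B-U\|_{\rm op}^2\le CJ/\Lambda^2=O(1/\Lambda).$$
Hence $\|B\|_{\rm op}\to1$, and $B/\|B\|_{\rm op}$ is $\kappa$-stable for large $\mu$.

**Step 3: leakage.** Let $x=a_M(\theta)$. In block $l\ge1$, retain the beams with
$$2\pi\operatorname{dist}(\theta-\theta_{lm},\mathbb Z)<\xi_l:=(2/\pi+\eta)\lambda n_l/d_l.$$
By Poisson summation and Lemma 3, each discarded coefficient in that block has modulus at most
$$\frac{Ce^{-\lambda n_l}}{\sqrt{b_lM}}\sum_{q\in\mathbb Z}\big|\hat\chi_l\big(2\pi(\theta-\theta_{lm}+q)\big)\big|.$$
As $m$ and $q$ vary, the arguments run through a shifted lattice of spacing at least $c/b_l$. By (5), the sum of $|\hat\chi_l|$ over this lattice is at most $Cb_l$. The discarded energy of block $l$ is therefore at most
$$Ce^{-2\lambda n_l}b_l/M\le C\varepsilon e^{-2\eta\Lambda}.$$
The total over $l\ge1$ is $o(\varepsilon)$.

If $\varepsilon M/16\le\Lambda$, retain all $O(\Lambda)$ beams of block $0$. Otherwise discard them. They involve at most $4b_1\le\varepsilon M/2$ antennas, so their energy is at most $\varepsilon/2$. In either case the leakage of $B/\|B\|_{\rm op}$ is at most $\varepsilon$.

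**Step 4: counting.** Blocks $0$ and $J$ contribute $O(\Lambda)$ retained beams. Every other block contributes at most
$$\frac{2N_l\xi_l}\pi+1\le\frac{2+O(\eta)}{\pi^2}(\Lambda_l+3\eta\Lambda)\frac{N_l}{b_l}+1.$$
We have $N_l/b_l\le(1+2\eta)\int_{b_l}^{b_{l+1}}dt/t$ and $b_1\ge Me^{-\mu}/16$. Substituting $u=\ln(M/t)$ gives
$$k\le\frac{2+O(\eta)}{\pi^2}\int_0^{\mu+\ln16}(\Lambda-u+3\eta\Lambda)\,du+O(\Lambda)=(1+O(\eta))\frac{\mu(2\Lambda-\mu)}{\pi^2}+O(\Lambda).$$
Let $\mu\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

We apply the discrete multiwavelets of [10] to the DFT output $u=Fa_M(\theta)$. For a large absolute constant $C_1$, put
$$p=\lceil C_1\Lambda\rceil,\qquad n_0=\min\{M,\lceil C_1/\varepsilon\rceil\}.$$
Partition $[M]$ into *root* intervals with between $n_0$ and $2n_0$ points. Repeatedly bisect, as evenly as possible, every interval with more than $2p$ points.

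For each node $I$ of the resulting forest, let $\mathcal P_I\subset\mathbb C^I$ consist of the polynomials of degree less than $p$. If $I$ is a leaf, let $\mathcal W_I=\mathbb C^I\ominus\mathcal P_I$. If it has children $I',I''$, let $\mathcal W_I=(\mathcal P_{I'}\oplus\mathcal P_{I''})\ominus\mathcal P_I$. These spaces have dimension at most $2p$. By induction we have the orthogonal decomposition
$$\mathbb C^I=\mathcal P_I\oplus\bigoplus_{\text{nodes }I'\subseteq I}\mathcal W_{I'}. \tag{6}$$
Choose orthonormal bases of all $\mathcal W_I$, and of $\mathcal P_I$ for the roots. Let $U_M$ be $F$ followed by expansion in this basis.

Let $d_I$ be the distance, modulo $M$, from $t=M\theta$ to the convex hull of $I$. Call $I$ *near* if $d_I\le2|I|$, and *far* otherwise. Descendants of far nodes are far. Retain the coefficients in $\mathcal W_I$ for near nodes and those in $\mathcal P_I$ for near roots.

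Nodes at the same depth are disjoint and have comparable lengths, so $O(1)$ of them are near. The number of depths is $O(1+(\ln(n_0/p))_+)=O(1+\mu_+)$. This proves the bound on $k$. Every retained basis vector is supported within distance $6n_0$ of $t$, which proves the disjointness claim.

It remains to bound the discarded energy. The function in (2) satisfies
$$|g(z)|\le C/\min\{M,\operatorname{dist}(z,M\mathbb Z)\}\qquad(z\in\mathbb C). \tag{7}$$
Far roots exist only if $n_0<M$. By (7), their total energy is then at most $C/n_0\le\varepsilon/2$.

For any far node $I$, the function $m\mapsto g(t-m)$ is analytic and bounded by $C/d_I$ on the disc of radius $|I|$ about the midpoint of $I$. Taylor expansion gives
$$\operatorname{dist}(u_I,\mathcal P_I)^2\le C4^{-p}|I|/d_I^2.$$
By (6), the remaining discarded energy is the sum of these squared distances over the maximal far nodes inside near roots. These nodes are disjoint, so $\sum_I|I|/d_I^2\le C\sum_{m\ge1}m^{-2}$. The sum is thus at most $C4^{-p}\le\varepsilon/2$. ∎

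## Appendix D: Proof of Theorem 3

Assume $k\le\Lambda^4$. Define $E_j\subset\mathbb T^2$ as in Appendix A, so that (4) holds with $V=MN$. Fix an integer $0\le q\le\Lambda/2$ and put $b=2^{-q}V$. For $0\le l\le q$, consider the corner rectangle
$$\Gamma_l=\{n:n_1<b_1,\ n_2<b_2\},\qquad b_1=2^{-l}M,\quad b_2=2^{l-q}N.$$
Both side lengths are at least $e^{\Lambda/2}\ge\Lambda$. Take $r_i=\exp(-\Lambda/(32b_i))$ for $i=1,2$. Then $r^{-2n}\le e^{\Lambda/8}$ on $\Gamma_l$, and $\|P_r\|_\infty\le C_2b/\Lambda^2$ with $C_2$ absolute.

Put $w_q=\Lambda^2/(2C_2b)$ and $\mathcal J=\{j:|E_j|\le w_q\}$. Lemma 1 applies with $\gamma=1/2$. Since $\varepsilon V/b\le e^{-\Lambda/2}$, it gives
$$\|B_{\mathcal J,\Gamma_l}\|^2\le2e^{-\Lambda/8}(1+C_2\Lambda^2)b=o(b).$$
The parts of the rectangles with $n_1\ge b_1/2$ are pairwise disjoint, and each has at least $b/4$ points. Apply Lemma 2 to $\bigcup_l\Gamma_l$. It shows that at least $(q+1)b/8$ rows have $|E_j|>w_q$.

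Since $w_{q+1}=2w_q$, every row satisfies $|E_j|\ge\frac12\sum_{q:\,w_q<|E_j|}w_q$. Summing over the rows yields
$$k\ge c\Lambda^2\sum_{0\le q\le\Lambda/2}(q+1)\ge c\Lambda^4.\qquad∎$$

## Appendix E: Proof of Theorem 4

**Upper bound.** Let $p$ be as in Appendix C. If $R<p$ or $\mu_R=\Lambda$, then $\mu\le\mu_R+O(1)$, and Theorem 2 suffices after padding with zero columns. Otherwise repeat that construction with $n_0=\lceil pM/R\rceil$, obtaining a unitary $U$. There are at most $R/p$ roots and $O(1+(\mu_R)_+)$ depths.

Suppose that $t\in[t_0,t_0+|I_0|)$, where $t_0$ is the first point of a root $I_0$. Let $\mathcal F$ be the union of the roots at circular distance more than $8n_0$ from $t_0$. For $m\in\mathcal F$, (7) bounds $g(z-m)$ by $C/\operatorname{dist}(m,t_0)$ on the disc $|z-t_0|\le4n_0$. Taylor expansion in $t$ shows that $u_{\mathcal F}$ is within $C2^{-p}$ of a space of dimension at most $p$ that depends only on $I_0$.

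Collect bases of these spaces in a matrix $Z$, padded to $R$ columns. The matrix $A=[U^H,\ \zeta F^HZ]$ has singular values in $[1,\kappa]$ for small $\zeta>0$. Represent $u_{\mathcal F}$ by $p$ of the additional columns. On the $O(1)$ remaining roots, retain the root polynomial spaces and the spaces $\mathcal W_I$ of near nodes. As in Appendix C, the squared error is at most $C4^{-p}\le\varepsilon$, and $O(p(1+(\mu_R)_+))$ columns are used.

**Lower bound.** We use the Beck–Fiala theorem [13] in its vector form: finitely many real vectors of $\ell_1$ norm at most $\beta$ admit a signed sum of $\ell_\infty$ norm at most $2\beta$.

Assume $k\le\Lambda^2$. Choose $k$-sparse least-squares minimizers $x(\theta)$ measurably, and let $E_j=\{\theta:x_j(\theta)\ne0\}$. Then $\sum_j1_{E_j}\le k$. Fix an integer $b$ with $Me^{-\mu_R/8}\le b\le M$. Since $M\ge e^{\mu_R}$ and $\mu_R\ge3\ln\Lambda$, we have $b\ge\Lambda$.

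Put $r=e^{-\Lambda/(8b)}$ and split $\mathbb T$ into $m=\lceil b/\Lambda\rceil$ equal arcs. The upper Riemann sum of any translate of $P_r$ is at most $1+2\|P_r\|_\infty/m\le C_3$. Hence a set $E$ of relative measure at most $1/(2C_3)$ in every arc satisfies $P_r*1_E\le1/2$.

Let $\beta=1/(8C_3)$. Call $j$ *heavy* if $|E_j|>\beta/m$, and let $h$ be the number of heavy indices. To every other index assign the vector of relative measures of $E_j$ in the $m$ arcs. These vectors have $\ell_1$ norm at most $\beta$, and their sum has entries at most $k$.

Split them repeatedly in two by the Beck–Fiala theorem. After $s$ rounds, the sum in each group has entries at most $k2^{-s}+2\beta$. We thus obtain $Q=O(k)$ groups $\mathcal G$ whose unions $E_{\mathcal G}=\bigcup_{j\in\mathcal G}E_j$ satisfy $P_r*1_{E_{\mathcal G}}\le1/2$.

The pseudoinverse $A^\dagger$ is $\kappa$-stable, and its range has codimension $R$. For each group, choose an orthonormal basis of $\mathbb C^{\mathcal G}\cap\operatorname{range}A^\dagger$. Together these bases form an orthonormal system $\mathcal J$ of at most $M$ vectors. It extends to an orthonormal basis of $\mathbb C^{M+R}$ by at most $h+QR$ further vectors. Let $B$ have the rows $v^HA^\dagger$, where $v$ runs through this basis. Then $B$ is $\kappa$-stable.

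Suppose that $v\in\mathcal J$ belongs to group $\mathcal G$ and $\theta\notin E_{\mathcal G}$. Since $A^\dagger A$ is the orthogonal projection onto $\operatorname{range}A^\dagger$, we have $v^HA^\dagger Ax(\theta)=v^Hx(\theta)=0$. Therefore
$$v^HA^\dagger a_M(\theta)=v^HA^\dagger\big(a_M(\theta)-Ax(\theta)\big).$$
By Bessel's inequality, the hypothesis of Lemma 1 holds with the sets $E_{\mathcal G}$. Applying it with $\gamma=1/2$ and with $M$ in place of $b$ gives
$$\|B_{\mathcal J,[b]}\|^2\le3r^{-2b}M\sqrt\varepsilon=3Me^{-\Lambda/4}=o(b).$$
Furthermore,
$$QR\le C\Lambda^2Me^{-\mu_R}\le C\Lambda^2e^{-7\mu_R/8}b=o(b).$$
Lemma 2 now yields $h\ge b/2$. So at least $b/2$ indices satisfy $|E_j|>\beta\Lambda/(2b)$. Summing over $b$ as in Appendix A, we conclude that
$$k\ge\sum_{Me^{-\mu_R/8}\le b\le M}\frac{\beta\Lambda}{4b}\ge c\Lambda\mu_R.\qquad∎$$
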